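# The description length of Horn relations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dechter and Pearl showed that a Horn relation with $m$ tuples over $n$ variables has a Horn description with at most $mn^2$ clauses, and suggested Horn theories as a means of data compression. We determine how short a description can be made in any language. When $m$ is bounded by a fixed power of $n$, the worst-case number of bits is $\Theta(n\log m+\Phi)$, where

$$\Phi=\max_{j\ge 1}\; m^{j/(j+1)}\min(n,m^{1/j})$$

and $j$ ranges over the integers. The lower bound comes from an explicit family of relations, and a polynomial-time encoder attains it. For $m=n^a$, with $a$ a fixed positive integer, the cost is $\Theta(n^{1/(a+1)})$ bits per tuple. The case $m=n$ is the classical estimate of the number of lattices. For all $m\le 2^{n/2}$ the formula holds within a factor polylogarithmic in $n$. Finally, for polynomially bounded $m$, we obtain 3-CNF descriptions with hidden variables and $O(n+\Phi)$ clauses, whereas formulas without hidden variables can need $\Omega(mn)$.

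## 1. Introduction

One reason to look for structure in data is that structured data can be stored economically. Dechter and Pearl [5] studied this prospect for relations that are describable by Horn theories. They proved that such a relation, with $m$ tuples over $n$ variables, has a Horn description with at most $mn^2$ clauses (Theorems 4.10 and A.2 of [5]), and they pointed to data compression as a use of this bound. Hébrard and Zanuttini [6] later gave descriptions with at most $mn$ clauses. Neither bound improves on the $mn$ bits taken by the table of tuples itself.

We ask how far such bounds can be lowered when the language of description is unrestricted. This is the same as asking how many Horn relations with at most $m$ tuples there are. A lower bound on that number applies at once to formulas, hidden variables, characteristic models, decision diagrams and circuits.

Two boundary cases are known. Without a bound on $m$, Alekseev [2] showed that the logarithm of the number of Horn relations is asymptotic to $\binom{n}{\lfloor n/2\rfloor}$ (see also [12]). At $n=m$ the problem amounts to counting lattices with $m$ elements. Their number is $2^{\Theta(m^{3/2})}$, by Klotz and Lucht [9] and by Kleitman and Winston [8]. Munro, Sandlund and Sinnamon [11] give data structures within a logarithmic factor of the corresponding number of bits.

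The setting of [5], in which the number of tuples grows polynomially with the number of variables, lies between these cases. We know of no earlier determination there. At $m=n^2$, for instance, both the table and the lattice bound give $O(n^3)$ bits. We show that the answer is $\Theta(n^{7/3})$. The following table gives some other values.

| number of tuples | $n$ | $n^{3/2}$ | $n^2$ | $n^{12/5}$ | $n^3$ |
|---|---|---|---|---|---|
| order of the worst-case bits per tuple | $n^{1/2}$ | $n^{1/4}$ | $n^{1/3}$ | $n^{1/5}$ | $n^{1/4}$ |

Thus, for polynomially bounded $m\ge n$, the Horn property alone guarantees compression by a factor $\Omega(\sqrt n)$. The best guarantee is not monotone in the amount of data.

Our proofs use two familiar devices. The lower bound uses graphs of polynomials as sets with small intersections, as in Kautz and Singleton [7]. The last logarithmic factor of the upper bound is removed by the method of Kleitman and Winston, which has also been used to count $K_{s,t}$-free graphs [3,13]. The main new step deals with the fact that the tuples of a Horn relation may overlap heavily. We extract from each tuple a set of *exposed* variables, and show that these sets have small overlaps and control the cost of describing the relation.

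Section 2 gives the definitions and Section 3 proves the lower bound. Section 4 proves the matching upper bound (Theorem 4.7 and Corollary 4.8) and derives consequences for lattices and for formulas with hidden variables. The appendix treats relations of superpolynomial size.

## 2. Preliminaries and definitions

### 2.1. Relations and description length

We identify a bivalued tuple with the set of variables to which it assigns 1. A relation over a set $X$ of $n$ variables is then a family of subsets of $X$. It is the set of models of a Horn formula iff it is closed under intersection [5, Lemma 4.5], and in that case we call it a *Horn relation*. We write $B+i$ and $B-i$ for $B\cup\{i\}$ and $B\setminus\{i\}$. Logarithms are binary, and $n,m\ge2$ throughout.

**Definition 2.1** (*Description length*). Let $\ell(n,m)$ be the logarithm of the number of Horn relations over $X$ that have at most $m$ tuples.

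In any language that describes all these relations by bit strings, one of them requires at least $\ell(n,m)-1$ bits.

**Definition 2.2.** For integers $j\ge1$, let

$$\Phi_j=m^{j/(j+1)}\min(n,m^{1/j}),\qquad \Phi=\Phi(n,m)=\max_j\Phi_j .$$

We have $\Phi_j\le m^{1+1/(j(j+1))}$, with equality when $m\le n^j$. Hence the maximum exists and $m\le\Phi\le m^{3/2}$. If $m\le n^a$ for an integer $a$, the maximum is attained at some $j\le a$, and

$$\Phi\ge m^{1+1/(a(a+1))}. \tag{1}$$

Bounding the minimum by a weighted geometric mean gives

$$\Phi_j\le m\,n^{1/(j+1)}. \tag{2}$$

For $m\le n$ we have $\Phi=m^{3/2}$. For $n^a\le m\le n^{a+1}$ with $a\ge 1$, the maximum is attained at $j=a$ or $j=a+1$, so

$$\Phi/m=\max\left(n\,m^{-1/(a+1)},\; m^{1/((a+1)(a+2))}\right).$$

### 2.2. Description length versus formula size

A standard example shows that formulas over $X$ alone cannot improve on the order $mn$.

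**Example 2.3.** Fix $a$, and let $\rho$ consist of all sets of size at most $a$, so that $m=\Theta(n^a)$. A nontautological clause that holds in $\rho$ has at least $a+1$ negative literals. It therefore excludes at most one set of size $a+1$. Every CNF description of $\rho$ thus has at least $\binom n{a+1}=\Omega(mn)$ clauses.

This relation contains almost no information. The example exhibits a weakness of clausal form and gives no useful bound on $\ell(n,m)$.

### 2.3. Closure systems

A *closure system* $\mathcal L$ on a finite set $P$ is a family of subsets of $P$ that contains $P$ and is closed under intersection. Its members are called *closed*. We write $cl(W)$ for the least closed set that includes $W$, and say that $W$ *generates* it. In this subsection $|\mathcal L|\le m$.

**Definition 2.4** (*Extreme, exposed, critical*). Let $B$ be closed and let $i\in B$.

1. The variable $i$ is *extreme* in $B$ if $B-i$ is closed. The set of these variables is $ext(B)$.
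2. It is *exposed* in $B$ if it is extreme in every closed $Y$ with $i\in Y\subsetneq B$. The set of these variables is $S(B)$.
3. The set $B$ is *$i$-critical* if $i\in S(B)\setminus ext(B)$.

Thus the $i$-critical sets are the minimal closed sets that contain $i$ as a non-extreme member. A closely related minimality condition underlies the $E$-basis of Adaricheva, Nation and Rand [1].

**Lemma 2.5.** *Let $B$ be closed.*

1. *If $G\subseteq B$ does not generate $B$, then $cl(G)\cap S(B)\subseteq G$.*
2. *If $W\subseteq S(B)$ does not generate $B$, then $W=ext(cl(W))$. In particular, there are at most $m$ such sets $W$.*
3. *If $B'\ne B$ is closed, then $|S(B)\cap S(B')|\le\log m$.*

**Proof.** For every $G$ we have $ext(cl(G))\subseteq G$, since deleting an extreme variable outside $G$ would leave a smaller closed set including $G$. If $cl(G)\subsetneq B$, then $cl(G)\cap S(B)\subseteq ext(cl(G))$ by definition. This proves parts 1 and 2.

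For part 3, the set $Y=B\cap B'$ is a proper subset of $B$ or of $B'$, so $S(B)\cap S(B')\subseteq ext(Y)$. By closure under intersection, deleting any subset of $ext(Y)$ from $Y$ leaves a closed set. Hence $2^{|ext(Y)|}\le m$. □

We shall describe a closure system one variable at a time. For $i\in P$, let

$$\mathcal L'=\{B-i : B\in\mathcal L\},\qquad \mathcal N=\{Y-i : i\in ext(Y)\},\qquad \mathcal A=\{B-i : B\text{ is }i\text{-critical}\}. \tag{3}$$

The projection $\mathcal L'$ is a closure system on $P-i$, and it includes $\mathcal N$ and $\mathcal A$. We write $S'(A)$ for the set of variables exposed in $A$ with respect to $\mathcal L'$.

**Lemma 2.6.**

1. *Let $A\in\mathcal L'$. Then $A\in\mathcal L$ iff $A$ includes no member of $\mathcal A$. Also, $A+i\in\mathcal L$ iff $A\in\mathcal N$ or $A\notin\mathcal L$. Hence $\mathcal L'$, $\mathcal N$ and $\mathcal A$ determine $\mathcal L$.*
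2. *$|\mathcal L|=|\mathcal L'|+|\mathcal N|$.*
3. *If $A\in\mathcal A$, then $S(A+i)-i\subseteq S'(A)$.*

**Proof.** For $A\in\mathcal L'$, at least one of $A$ and $A+i$ is in $\mathcal L$, and both are exactly when $A\in\mathcal N$. This gives part 2 and the second equivalence in part 1.

If $A\notin\mathcal L$, then $i$ is a non-extreme member of the closed set $A+i$, which therefore includes an $i$-critical set. Conversely, suppose that $A\in\mathcal L$ and $A\supseteq B-i$ for an $i$-critical $B$. Then $B-i=A\cap B$ is closed, a contradiction.

For part 3, let $Y'\in\mathcal L'$ with $Y'\subsetneq A$, and let $w\in Y'\cap S(A+i)$. The closure $Y$ of $Y'$ in $\mathcal L$ is $Y'$ or $Y'+i$, so $Y\subsetneq A+i$. Therefore $Y-w\in\mathcal L$, and $Y'-w\in\mathcal L'$. □

**Example 2.7.** Let $\mathcal L=\{\emptyset,\{1\},\{2\},\{3\},\{1,2,3\}\}$ and $i=3$. All three variables are exposed in $\{1,2,3\}$, and none is extreme. Here $\mathcal L'$ consists of all subsets of $\{1,2\}$, while $\mathcal N=\{\emptyset\}$ and $\mathcal A=\{\{1,2\}\}$.

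## 3. Relations that resist compression

The following construction uses half of the allowed tuples to carry information. The other half make the relation closed under intersection.

**Lemma 3.1.** *If $\Phi_j\ge32jm$, then $\ell(n,m)\ge\Phi_j/96$.*

**Proof.** Put $\nu=\min(n,m^{1/j})$, $y=m^{1/(j+1)}$ and $s=\Phi_j/m=\nu/y$. By Bertrand's postulate there is a prime $q$ with $y\le q\le2y$. Let $r=\lfloor \nu/(4q)\rfloor$. Then $r\ge\lfloor s/8\rfloor$, so $r\ge4j$ and $r\ge s/16$. Also $r\le q$, because $\nu\le y^2\le q^2$.

Choose distinct $z_1,\dots,z_r\in\mathbb F_q$, and identify $rq\le n$ of the variables with the points of $\{z_1,\dots,z_r\}\times\mathbb F_q$. Since $q^{j+1}\ge m$, we can fix $\lfloor m/2\rfloor$ distinct polynomials of degree at most $j$. For each such polynomial $p$, choose any *block* $B_p$ with

$$\{(z_h,p(z_h)):h\le j+1\}\subseteq B_p\subseteq\{(z_h,p(z_h)):h\le r\}.$$

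Let $\rho$ consist of these blocks and of all sets of at most $j$ points.

Two distinct blocks share at most $j$ points, so $\rho$ is closed under intersection. The number of small sets is at most $(rq+1)^j\le(\nu/2)^j\le m/2$, so $|\rho|\le m$. Each block determines its polynomial, so different choices of blocks give different relations. Consequently

$$\ell(n,m)\ge\lfloor m/2\rfloor(r-j-1)\ge\frac m3\cdot\frac r2\ge\frac{ms}{96}. \qquad\square$$

**Lemma 3.2.** *$\ell(n,m)\ge\frac14 n\log\min(n,m)$.*

**Proof.** Let $X=\{1,\dots,n\}$ and $r=\lfloor\min(n,m)/2\rfloor$. Consider the maps $g:X\to\{1,\dots,r+1\}$ with $g(t)=t$ for $t\le r$. The sets $\{i:g(i)\le t\}$, for $1\le t\le r$, form a strictly increasing chain. This chain is a Horn relation, and it determines $g$. There are at least $(r+1)^{n/2}$ such maps, and $(r+1)^2\ge\min(n,m)$. □

**Theorem 3.3.** *For every fixed integer $a\ge1$ and all $m\le n^a$, we have $\ell(n,m)=\Omega(n\log m+\Phi)$.*

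**Proof.** Lemma 3.2 gives the first term, since $\log m\le a\log\min(n,m)$. Let $\Phi=\Phi_j$ with $j\le a$. If $\Phi\ge32am$, Lemma 3.1 gives the second term. Otherwise (1) bounds $m$, and hence $\Phi$, by a function of $a$. □

## 4. Describing Horn relations

We now show that no Horn relation is harder to describe, beyond a constant factor, than the hardest of those just constructed.

### 4.1. Ordering the variables

Adding the tuple $X$ turns a Horn relation into a closure system, and one bit records whether it was present. Replacing $m$ by $m+1$ changes $\Phi$ by at most a factor of 2 and raises $a$ by at most 1. It therefore suffices to describe closure systems with at most $m$ members.

Variables with the same closure belong to the same closed sets. We keep one representative of each class, which leaves $n'\le\min(n,m)$ variables. Given an ordering $i_1,\dots,i_{n'}$ of the representatives, we record for every variable the position of its representative. This takes $O(n\log\min(n,m))$ bits.

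Let $\mathcal L_k$ be the projection onto $P_k=\{i_1,\dots,i_k\}$, so that $\mathcal L_0=\{\emptyset\}$. Let $\mathcal N_k$ and $\mathcal A_k$ be the families (3) for the system $\mathcal L_k$ and the variable $i_k$. By Lemma 2.6, these families determine the relation, and

$$\sum_k|\mathcal N_k|<m. \tag{4}$$

It remains to control the families $\mathcal A_k$.

**Definition 4.1** (*Light ordering*). In a closure system with at most $m$ members on $k$ variables, put $\Delta=2m/k$. A variable $i$ is *light* if

$$\sum_{B:\,i\in S(B)}\frac1{|S(B)|}+\sum_{Y:\,i\in ext(Y)}\frac1{|ext(Y)|}\le\Delta. \tag{5}$$

An ordering is *light* if $i_k$ is light in $\mathcal L_k$ for every $k$.

The left side of (5), summed over all $i$, is at most $2m$. So a light variable always exists, and a light ordering can be found in polynomial time by choosing $i_{n'},i_{n'-1},\dots$ in turn.

### 4.2. Counting critical sets

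Fix a light ordering and a step $k$. We drop the subscript $k$ and use the notation of (3). For $j\ge1$, let

$$\Lambda_j=\{ext(Y)-i:\ i\in ext(Y),\ |ext(Y)|=j\}.$$

By (5), $|\Lambda_j|\le j\Delta$. Let $V_j$ be the family of $j$-element sets $W\subseteq P-i$ such that

- every $(j-1)$-element subset of $W$ belongs to $\Lambda_j$, and
- no member of $\mathcal N$ includes $W$.

For every $A\in\mathcal L'$, let

$$U_j(A)=\{W\in V_j: W\subseteq S'(A)\}.$$

These families can be computed from $\mathcal L'$, $\mathcal N$ and $\Lambda_j$, without knowing $\mathcal A$. Finally, put

$$u_1=k,\qquad u_j=\min\left(k^j,\ j\Delta^{j/(j-1)}\right)\ \ (j\ge2),$$

$$\tau_j=(u_j/\Delta)^{1/(j+1)},\qquad f_j=f_j(k)=\Delta\tau_j=u_j/\tau_j^{\,j}.$$

**Lemma 4.2.**

1. *$|V_j|\le u_j$.*
2. *The families $U_j(A)$, for $A\in\mathcal A$, are pairwise disjoint.*
3. *$|U_j(A)\cap U_j(A')|\le(\log m)^j$ for all distinct $A,A'\in\mathcal L'$.*

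**Proof.** Clearly $|V_j|\le k^j$. For $j\ge2$ we use the Loomis–Whitney inequality [10]: if $T$ is a finite set of $j$-tuples, then $|T|^{j-1}$ is at most the product of the sizes of its $j$ projections that omit one coordinate. Applied to all orderings of the members of $V_j$, it gives

$$(j!\,|V_j|)^{j-1}\le((j-1)!\,|\Lambda_j|)^j\le(j!\,\Delta)^j .$$

Part 1 follows because $j!\le j^{j-1}$.

Let $A\in\mathcal A$ and $W\in U_j(A)$, and put $Y=cl(W+i)\subseteq A+i$. If this inclusion were proper, $i$ would be extreme in $Y$, and we would have $W\subseteq Y-i\in\mathcal N$. So $Y=A+i$, and $W$ determines $A$. This proves part 2. Part 3 follows from Lemma 2.5(3), applied to $\mathcal L'$. □

For $A\in\mathcal A$, write $t(A)=|S(A+i)|$. By (5), for every $\theta>0$,

$$|\{A\in\mathcal A:t(A)\le\theta\}|\le\theta\Delta. \tag{6}$$

Let $D\ge1$ be an integer, to be chosen later. Call $A\in\mathcal A$ *exceptional* if $A+i=cl(\{i\})$ or $t(A)<8Dm^{1/D}$. By (6), at most $1+8Dm^{1/D}\Delta$ members are exceptional. The next lemma shows that each of the others occupies many members of some $V_j$.

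**Lemma 4.3.** *If $A\in\mathcal A$ is not exceptional, there is a $j\in\{1,\dots,D\}$ with $|U_j(A)|\ge(t(A)/(8D))^j$.*

**Proof.** Let $B=A+i$ and $t=t(A)$. Call $W\subseteq S(B)-i$ *good* if $W+i$ generates $B$. The empty set is not good. The number of $D$-element subsets of $S(B)-i$ is at least $((t-1)/D)^D\ge4m$. By Lemma 2.5(2), more than half of them are good.

Let $g_j$ be the number of inclusion-minimal good sets of size $j$. A random $D$-element subset of $S(B)-i$ includes a given $j$-element subset with probability at most $(D/(t-1))^j\le(2D/t)^j$. Hence

$$\sum_{j=1}^Dg_j(2D/t)^j\ge\frac12 .$$

Since $\sum_{j\ge1}4^{-j}<1/2$, some $j$ satisfies $g_j\ge(t/(8D))^j$.

It remains to check that every minimal good set $W$ of size $j$ lies in $U_j(A)$. For $w\in W$, the set $W-w+i$ is a subset of $S(B)$ that does not generate $B$, so $W-w\in\Lambda_j$ by Lemma 2.5(2). If $W\subseteq A_0$ for some $A_0\in\mathcal N$, then $B\subseteq A_0+i$. Then $B-i=B\cap A_0$ would be closed, although $B$ is $i$-critical. Thus $W\in V_j$. Finally, $W\subseteq S'(A)$ by Lemma 2.6(3). □

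We call the least such $j$ the *level* of $A$.

**Lemma 4.4.** *$\sum_{k=1}^{n'}f_j(k)=O(j^2\Phi_j)$, with an absolute constant.*

**Proof.** Let $\kappa=m^{1/j}$. From $u_j\le k^j$ we get $f_j(k)\le2m^{j/(j+1)}$. So the terms with $k\le\kappa$ contribute at most $2\Phi_j$.

Other terms occur only if $j\ge2$ and $n>\kappa$, in which case $\Phi_j=\kappa m^{j/(j+1)}$. Put $\varepsilon=1/(j^2-1)$. The second bound on $u_j$ gives

$$f_j(k)\le2\Delta^{1+\varepsilon}\le8(m/k)^{1+\varepsilon}=8m^{j/(j+1)}(\kappa/k)^{1+\varepsilon}.$$

The lemma follows from $\sum_{k>\kappa}(\kappa/k)^{1+\varepsilon}\le1+\kappa/\varepsilon\le j^2\kappa$. □

**Theorem 4.5.** *For every light ordering and every integer $D\ge1$,*

$$\sum_k|\mathcal A_k|=O\left(Dm^{1+1/D}\log\min(n,m)+D^4\Phi\right),$$

*with an absolute constant. In particular, the sum is $O(\Phi)$ when $a$ is fixed and $m\le n^a$.*

**Proof.** Consider the members of level $j$ at one step. By (6), at most $8Df_j$ of them have $t(A)\le8D\tau_j$. Each of the others has $|U_j(A)|\ge\tau_j^{\,j}$, so by Lemma 4.2 there are at most $u_j/\tau_j^{\,j}=f_j$ of them. Therefore

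$$|\mathcal A_k|\le1+16Dm^{1+1/D}/k+9D\sum_{j\le D}f_j(k).$$

Sum over $k\le n'$ and apply Lemma 4.4. For the last assertion take $D=2a(a+1)$, for which (1) reads $\Phi\ge m^{1+2/D}$. □

### 4.3. Encoding critical sets

Naming each member of $\mathcal N_k$ and $\mathcal A_k$ by its index in $\mathcal L_{k-1}$ already comes within a factor $O(\log m)$ of Theorem 3.3. To remove that factor we use the following form of the Kleitman–Winston method [8,13].

**Lemma 4.6.** *Suppose that a decoder knows a list of at most $m$ subsets of a universe of size at most $u$. Each has at least $R$ elements, where $R$ is a positive integer, and any two share at most $\mu\ge1$ elements. Then any pairwise disjoint selection from the list can be specified by*

1. *at most $1+2\mu u(\ln m)/R^2$ indices, from which the decoder computes a sublist of length at most $2u/R$, and*
2. *the set of selected members of that sublist.*

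**Proof.** Trim every set to its first $R$ elements. Start with the whole list, and repeat the following while its length $c$ exceeds $2u/R$. Take the first member among those that meet the largest number of other members. If it is selected, record it and delete it together with all members that meet it. Otherwise delete it alone. No selected member is deleted without being recorded, and the decoder can replay the process from the recorded indices.

By the Cauchy–Schwarz inequality, the intersection sizes, summed over ordered pairs of distinct members of the current list, total at least

$$(cR)^2/u-cR\ge(cR)^2/(2u).$$

So the member taken meets at least $\beta c$ others, where $\beta=R^2/(2\mu u)$. Each recorded index thus multiplies the length by at most $e^{-\beta}$, which gives the bound in item 1. □

Fix $D=2a(a+1)$. For $j\le D$ and $R$ a power of two, let the *class* $\mathcal A_{j,R}$ consist of the members $A\in\mathcal A$ of level $j$ with

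$$R\le(t(A)/(8D))^j<2R.$$

A nonempty class has $R\ge1$ and $m^{1/D}/2<R\le m^D$, so each step has $O(\log m)$ classes. The encoder is given in Fig. 1.

> **Algorithm Horn-encoding**
>
> *Input:* A closure system with at most $m\le n^a$ members.
> *Output:* A bit string that determines it.
>
> 1. Choose representatives and a light ordering. Write the position of each variable's representative.
> 2. For $k=1,\dots,n'$:
>    - (a) write the members of $\mathcal N_k$ and the exceptional members of $\mathcal A_k$, as indices into $\mathcal L_{k-1}$ in lexicographic order;
>    - (b) write $\Lambda_1,\dots,\Lambda_D$ explicitly;
>    - (c) write each class $\mathcal A_{j,R}$ by indices if $R\le\tau_j^{\,j}/(\log m)^{2j}$, and by Lemma 4.6 otherwise.

*Fig. 1. Algorithm Horn-encoding.*

**Theorem 4.7.** *For every fixed integer $a\ge1$ and all $m\le n^a$, a Horn relation with at most $m$ tuples can be encoded in $O(n\log m+\Phi)$ bits. Encoding and decoding take deterministic time polynomial in $n$ and $m$.*

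**Proof.** Every list and every class is preceded by a header of $O(\log m)$ bits giving its size and type. The headers, and rounding to whole bits, cost $O(m\log^2m)$ in total. Step 1 costs $O(n\log m)$. By (4), the bound on exceptional members, and $|\Lambda_j|\le j\Delta$, steps 2(a) and 2(b) cost $O(m^{1+1/D}\log^2m)$ in total. Since $\Phi\ge m^{1+2/D}$, all of this is within the claimed bound.

By Lemma 4.4, it suffices to show that at each step the classes of level $j$ cost $O(f_j+\log^2m)$ bits. Put $x=R/\tau_j^{\,j}$. A member of $\mathcal A_{j,R}$ has $t(A)<16DR^{1/j}$, so (6) gives

$$|\mathcal A_{j,R}|\le\delta:=16Df_j\,x^{1/j}.$$

If $x\le(\log m)^{-2j}$, the indices of the class cost $O(f_j/\log m)$ bits.

Otherwise, apply Lemma 4.6 to the list of all $U_j(A)$ with $A\in\mathcal L_{k-1}$ and $|U_j(A)|\ge R$. The decoder can compute this list after steps 2(a) and 2(b). By Lemmas 4.2 and 4.3, the class is a pairwise disjoint selection from it, and we may take $u=u_j$ and $\mu=(\log m)^j$. We have

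$$u_j/R=f_j/x\le f_j(\log m)^{2j}\quad\text{and}\quad R>m^{1/D}/2.$$

Hence the recorded indices cost

$$O\left(\log m+f_j\,m^{-1/D}(\log m)^{3j+2}\right)=O(\log m+f_j/\log m)$$

bits. Summed over the $O(\log m)$ classes, the costs so far are $O(f_j+\log^2m)$.

It remains to specify at most $\delta$ members of a sublist of length $c\le2f_j/x$. We give the rank of this subset among the subsets of its size. For $x\ge1$ this takes at most $2f_j/x$ bits. For $x<1$ we use the inequality $\log\binom cd\le\delta\log(e(1+c/\delta))$, valid for $d\le\delta$, which gives $O(f_jx^{1/j}(1+\log(1/x)))$ bits. As $x$ runs through a geometric progression of ratio 2, both bounds sum to $O(f_j)$.

The decoder obtains $\mathcal L_k$ from $\mathcal L_{k-1}$ by Lemma 2.6. All the families involved have at most $m^D$ members, so both directions take polynomial time. □

Theorems 3.3 and 4.7 together give our main result.

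**Corollary 4.8.** *For every fixed integer $a\ge1$ and all $2\le m\le n^a$,*

$$\ell(n,m)=\Theta\Big(n\log m+\max_{j\ge1}\,m^{j/(j+1)}\min(n,m^{1/j})\Big).$$

It also extends the count of lattices in [8,9], which is the case $n=m$.

**Corollary 4.9.** *For fixed $a$ and $n\le m\le n^a$, the number of nonisomorphic lattices with at most $m$ elements and at most $n$ join-irreducibles is $2^{\Theta(\Phi)}$ as $n\to\infty$.*

**Proof.** Such a lattice is isomorphic to a closure system on its join-irreducibles, which we may pad to $n$ variables. Conversely, a closure system on $n$ variables has at most $n$ join-irreducibles, each of the form $cl(\{i\})$. It is determined by its lattice and the map $i\mapsto cl(\{i\})$. So the logarithms of the two counts differ by at most $n\log m$. This is $o(\Phi)$, since $\Phi\ge\Phi_1=n\sqrt m$. □

Without a polynomial bound on $m$, the formula remains correct up to factors polylogarithmic in the number of *variables*. The proof is in the appendix.

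**Theorem 4.10.** *For all $n,m\ge2$, we have $\ell(n,m)=O((n+\Phi)\log^9n)$. If $m\le2^{n/2}$, then also $\ell(n,m)=\Omega((n+\Phi)/\log n)$. The constants are absolute.*

### 4.4. Formulas with hidden variables

The saving can also be realized in logical form. A formula *describes $\rho$ with hidden variables* if $\rho$ is the projection of its set of models onto $X$.

**Theorem 4.11.** *Fix $a$, and let $m\le n^a$. Every Horn relation with at most $m$ tuples has a 3-CNF description with hidden variables and $O(n+\Phi)$ clauses, which can be found in polynomial time. Some such relation requires $\Omega(\Phi/\log n)$ clauses.*

**Proof.** We build a circuit of $O(n+\Phi)$ binary gates that tests whether $x\in\rho$. Introducing one hidden variable per gate then gives the formula. Comparing each variable with its representative takes $O(n)$ gates, so we consider representatives only. Take a light ordering for $\rho\cup\{X\}$.

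We assign a set $J(A)\subseteq A$ to every $A\in\mathcal L_k$, starting from $J(\emptyset)=\emptyset$. If $A\in\mathcal N_k$, its two extensions $A$ and $A+i_k$ receive $J(A)$ and $J(A)+i_k$, respectively. Every other $A\in\mathcal L_{k-1}$ passes $J(A)$ to its unique extension. By (4), all the tests $J(A)\subseteq x$ together take $O(m)$ gates. Let $H$ be the Horn formula with the clauses

$$\bigwedge J(A)\to i_k\qquad(1\le k\le n',\ A\in\mathcal A_k).$$

It has $O(\Phi)$ clauses by Theorem 4.5.

We claim that if $x$ satisfies the clauses with heads in $P_k$, then $J(A)\subseteq x$ implies $A\subseteq x$ for every $A\in\mathcal L_k$. By induction on $k$, we have $A-i_k\subseteq x$. If $i_k\in A\setminus J(A)$, then $A-i_k\notin\mathcal L_k$. By Lemma 2.6, $A-i_k$ then includes some $A_0\in\mathcal A_k$, whose clause forces $i_k\in x$. This proves the claim.

Every closed set $x$ satisfies $H$, again by induction on $k$. Indeed, let $A_0\in\mathcal A_k$ and $J(A_0)\subseteq x$. The claim for $k-1$ gives $A_0\subseteq x$, and Lemma 2.6 gives $i_k\in x$.

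It follows that $x\in\rho$ iff $x$ satisfies $H$ and some $B\in\rho$ has $J(B)\subseteq x$ and $|B|=|x|$. All the tests $|x|=t$ together take $O(n)$ gates, by counting in binary and decoding. The circuit therefore has $O(n+m+\Phi)=O(n+\Phi)$ gates.

For the lower bound, a formula with $c$ clauses of length at most 3 can be written in $O(c\log(n+c))$ bits. Either $c\ge\Phi$, or $\log(n+c)=O(\log n)$ and Theorem 3.3 gives $c=\Omega(\Phi/\log n)$. □

By (2), $\Phi\le m\sqrt n$. For $m\ge n$, this improves on the worst case of Example 2.3 by a factor $\Omega(\sqrt n)$.

## 5. Conclusions

For Horn relations of polynomial size, we have determined the limit of worst-case compression up to a constant factor. For $m=n^a$ it is $\Theta(m\,n^{1/(a+1)})$ bits, compared with the $mn^2$ clauses of [5] and the $mn$ clauses of [6]. No description language can do better, and the limit can be reached in polynomial time.

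The descriptions that reach it are not Horn formulas. The one in Theorem 4.11 is a Horn formula supplemented by a test of cardinality. We do not know whether Horn formulas with hidden variables can be equally short, although the lower bound applies to them. We have also not determined the correct power of $\log n$ in Theorem 4.10.

## Appendix A. Proof of Theorem 4.10

**Lemma A.1.** *If $m\le2^{n/2}$, then $\ell(n,m)\ge2m/27$.*

**Proof.** Let $b\ge0$ be the largest integer with $M=\binom{3b}b\le m/2$. Consecutive values of $\binom{3b}b$ have ratio at most $27/4$, so $M\ge2m/27$. Since $M\ge3^b\ge2^{3b/2}$, we have $3b\le n$. On $3b$ variables, take all sets of size less than $b$ and any collection of sets of size $b$. This gives $2^M$ Horn relations, each with at most $2M\le m$ tuples. □

For the upper bound, Theorem 4.5 loses powers of $\log m$, which are too large when $m$ is exponential. In that range we use a random ordering and backwards analysis [14]. Let $\lambda=\lceil2\log n\rceil+1$.

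**Lemma A.2.** *Let $m\ge(n+1)^{\lambda+1}$, and let $\mathcal L$ be a closure system on $X$ with at most $m$ members. Some ordering of $X$ has $\sum_k|\mathcal A_k|=O(m\log^2n)$.*

**Proof.** Order $X$ uniformly at random. Call $B\in\mathcal L$ *present at $k$* if $B\cap P_k$ generates $B$. The map $B\mapsto B\cap P_k$ is a bijection from the sets present at $k$ onto $\mathcal L_k$. For such a $B$, a subset of $P_k$ generates $B\cap P_k$ in $\mathcal L_k$ iff it generates $B$ in $\mathcal L$.

Let $S_k(B)$ be the set of variables exposed in $B\cap P_k$ with respect to $\mathcal L_k$, and let it be empty if $B$ is not present at $k$. It depends only on the set $P_k$. The sum $\sum_k|\mathcal A_k|$ is at most the number of pairs $(B,k)$ with $i_k\in S_k(B)$.

Call $B$ *ordinary* if it has no generating set of size at most $\lambda$, and at most $n^2$ pairs $(Y,g)\in\mathcal L\times X$ satisfy $cl(Y+g)=B$. At most $(n+1)^\lambda+m/n$ closed sets are not ordinary. They account for at most $2m$ pairs $(B,k)$. Fix an ordinary $B$.

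*Claim.* If $T\subseteq S_k(B)$ and $|T|=\lambda$, then $(B\cap P_k)\setminus T$ does not generate $B$.

Suppose it does. No subset $W$ of $T$ generates $B$. Add the variables of $(B\cap P_k)\setminus T$ to $W$ one at a time, and stop just before the set generates $B$. This gives a closed set $Y_W\subsetneq B$ and a variable $g$ with $cl(Y_W+g)=B$. By Lemma 2.5(1), applied in $\mathcal L_k$, we have $Y_W\cap T=W$. We thus obtain $2^\lambda>n^2$ distinct pairs, contradicting that $B$ is ordinary. The claim follows.

Let $b\ge1$ be the first step at which $B$ is present, and put $Z_k=k-b+1$ for $k\ge b$. Condition on a set $P_k$ at which $B$ is present, and let $t=|S_k(B)|$. The order within $P_k$ is uniform, so $i_k\in S_k(B)$ with probability $t/k$. We show that

$$t/k\le\lambda\,\mathbb E[\,1/Z_k\mid P_k\,]. \tag{7}$$

If $t<\lambda$, this follows from $Z_k\le k$. Otherwise delete $i_k,i_{k-1},\dots$ in turn. By the claim, $B$ is no longer present once $\lambda$ members of $S_k(B)$ have been deleted. The expected number of deletions needed to remove that many is $\lambda(k+1)/(t+1)\le\lambda k/t$. Hence $\mathbb E[Z_k\mid P_k]\le\lambda k/t$, and Jensen's inequality gives (7).

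Summing (7) over $k$, the expected number of steps with $i_k\in S_k(B)$ is at most

$$\lambda\,\mathbb E\Big[\sum_{k\ge b}1/Z_k\Big]\le\lambda(1+\ln n).$$

Summing over $B$ proves the lemma. □

**Proof of Theorem 4.10.** For the lower bound, Lemma 3.2 gives $\Omega(n)$. Let $\Phi=\Phi_j$. If $\Phi\ge32jm$, apply Lemma 3.1. Otherwise $\Phi\le32m\log n$: this is immediate when $j\le\log n$, and follows from (2) when $j>\log n$. Lemma A.1 then applies.

For the upper bound, we record the ordering and any representatives in $O(n\log n)$ bits. For each $h\le m$, we list the steps $k$ at which the $h$th member of $\mathcal L_{k-1}$ lies in $\mathcal N_k$, and those at which it lies in $\mathcal A_k$. By (4), the whole description takes

$$O\Big(\big(n+m+\sum_k|\mathcal A_k|\big)\log n\Big)$$

bits. If $m\ge(n+1)^{\lambda+1}$, Lemma A.2 makes this $O(m\log^3n)$. Otherwise $\log m=O(\log^2n)$, and Theorem 4.5 with $D=\lceil\log m\rceil$ gives $\sum_k|\mathcal A_k|=O(\Phi\log^8n)$. □

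We remark that building a lattice one variable at a time, as we do throughout, is an established technique. Björklund et al. [4], for example, use it to obtain zeta transforms of size $O(mn)$.
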